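# A Short Proof of the Sample Complexity of Spectral Learning for Supervised Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Wang and Zhu bounded the number of documents that a spectral method needs to recover supervised latent Dirichlet allocation (sLDA). Their proof combines matrix perturbation estimates with the robustness theorem for the tensor power method, which itself has a long proof. We give a short proof of the whole result, including the robustness theorem. In suitable coordinates a power update is a squaring map, and in a suitable norm squaring is submultiplicative. One scalar recursion then controls the iteration from its random start to its last step. The proof also lowers the dependence on the smallest singular value $s$ of the canonical topic matrix from $s^{-10}$ to $s^{-6}$. It covers both the two-stage method and the joint method.

## 1 Introduction

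Supervised topic models explain the words of a document and an attached response, such as a rating, by one latent mixture of topics [1]. Spectral methods estimate such models from low-order moments, and they come with finite-sample guarantees. For sLDA, the guarantee is Theorem 1 of Ren, Wang and Zhu [2], which extends [3].

The proof in [2] has three layers. It bounds the sampling error of the moments. It carries that error through whitening, using ten perturbation estimates taken mostly from [4]. It then invokes Theorem 5.1 of Anandkumar, Ge, Hsu, Kakade and Telgarsky [5] on the robust tensor power method. Most of the difficulty lies in that theorem, whose proof follows several coordinate ratios through successive phases of the iteration.

In this paper we prove all three layers directly, for the same algorithm. The main simplification is in the power method. Write an iterate as a multiple of $v_i+w$, where $v_i$ is the component being approached and $w\perp v_i$. We define a norm in which $\phi=\|w\|_*$ obeys

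$$\phi\ \mapsto\ \text{at most }\ 1.01\,\phi^2+3\cdot(\text{relative noise})$$

throughout the ball $\phi\le0.9$. This ball contains one of the random starts, and it also contains the vector that the algorithm selects. No division into phases is needed. For whitening, one polar decomposition and one identity replace the ten estimates.

The only outside facts we use are Weyl's inequality, Khintchine's inequality, elementary Gaussian bounds and the first three Dirichlet moments. Constants are not optimized.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats the two-stage method and derives the theorem of [2] in its original form. Section 5 treats the joint method, and Section 6 concludes. The appendices prove Theorems 1 and 2 and the moment identities.

## 2 Related Work

The word moments and the whitening framework are due to [4], [5], and the supervised moments to [2], [3]. Comparing an empirical whitener with an exact one in the same subspace is an idea from [4]. Our polar decomposition is a form of it. A sixth power of the smallest singular value already appears in [4], for a different estimator of unsupervised LDA. More recently, Jiang [6] studied asymptotic inference from the supervised moments in fixed dimension.

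The closest work on the power method is [5], and we borrow three ideas from it:

- Noiseless updates square the weighted coordinate ratios.
- A large value of the cubic form forces a vector to be near a component.
- Deflation errors are small in directions nearly orthogonal to the removed components.

In particular, Lemma 2 below is a version of the deflation lemma in Appendix B of [5]. Mu, Hsu and Goldfarb [7] extend that deflation analysis, assuming exact best rank-one approximations. Wang and Anandkumar [8] adapt the analysis of the noisy matrix power method to allow larger structured noise. For general noise their condition remains of order $\lambda_{\min}/k$, and their iteration count is logarithmic rather than doubly logarithmic.

The ingredients we have not seen elsewhere are the norm that merges the phases into one recursion (Lemma 3) and the stretching argument for the random start (Lemma 4).

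## 3 Preliminaries

### 3.1 Supervised LDA

There are $k$ linearly independent topics $\mu_1,\dots,\mu_k$, each a probability vector in $\mathbb R^V$. They are the columns of a matrix $O$. A document draws $h\sim\mathrm{Dir}(\alpha)$. Given $h$, it draws at least three independent one-hot words $x_1,x_2,\dots$, each with mean $Oh$. Its response is $y=\eta^\top h+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2)$ is independent of $h$ and the words. We observe $N$ independent documents, and $\alpha_0=\sum_i\alpha_i$ is known.

### 3.2 Tensors and the robust power method

We view a third-order tensor $F$ as a trilinear form. Its operator norm $\|F\|$ is the supremum of $|F(a,b,c)|$ over unit vectors, and is at most its Frobenius norm. We write $F(W,W,W)$ for the form $(a,b,c)\mapsto F(Wa,Wb,Wc)$, and $F(I,u,u)$ for the vector representing $a\mapsto F(a,u,u)$.

For symmetric $F$ on $\mathbb R^k$, a *power update* replaces $u$ by $F(I,u,u)/\|F(I,u,u)\|$. If the denominator vanishes, $u$ is left unchanged. The robust power method [5] performs $k$ rounds of the following steps.

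1. Draw $L$ independent uniform unit vectors and apply $T$ updates to each.
2. Select the result $u$ with the largest $F(u,u,u)$, and apply $T$ more updates to obtain $\hat v$.
3. Output $\hat v$ and $\hat\lambda=F(\hat v,\hat v,\hat v)$, and subtract $\hat\lambda\hat v^{\otimes3}$ from $F$.

### 3.3 Notations

Put

$$c_i=\sqrt{\frac{\alpha_i}{\alpha_0(\alpha_0+1)}},\qquad \lambda_i=\frac{2}{(\alpha_0+2)c_i},\qquad K=\frac{4\alpha_0(\alpha_0+1)}{(\alpha_0+2)^2},$$

so that $\alpha_i=K/\lambda_i^2$. The canonical topic matrix $\widetilde O$ has columns $\tilde\mu_i=c_i\mu_i$. Its largest and smallest singular values are $S$ and $s$. Since $s\le\|\tilde\mu_i\|\le c_i$ for every $i$,

$$s\le\min(1,\,1/\lambda_{\max}).\tag{1}$$

For a symmetric matrix $P$ and a vector $a$, let $\mathrm{sym}(P,a)_{ijl}=P_{ij}a_l+P_{il}a_j+P_{jl}a_i$. The letters $C,C',C_2,C_3$ denote sufficiently large universal constants, and $\Phi$ is the standard Gaussian distribution function.

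## 4 The Two-stage Spectral Method

### 4.1 Moments of observable variables

**Definition 1.** Let $P_r=\mathbb E[x_1\otimes\dots\otimes x_r]$ and $\kappa=\frac{2\alpha_0^2}{(\alpha_0+1)(\alpha_0+2)}$. Define

$$\begin{aligned}
M_2&=P_2-\tfrac{\alpha_0}{\alpha_0+1}P_1^{\otimes2},\\
M_3&=P_3-\tfrac{\alpha_0}{\alpha_0+2}\,\mathrm{sym}(P_2,P_1)+\kappa P_1^{\otimes3},\\
M_y&=\mathbb E[yx_1\otimes x_2]-\tfrac{\alpha_0}{\alpha_0+2}\big(\mathbb E[y]P_2+P_1\otimes\mathbb E[yx_1]+\mathbb E[yx_1]\otimes P_1\big)+\kappa\,\mathbb E[y]P_1^{\otimes2}.
\end{aligned}$$

The following identities, from [2], [4], are verified in Appendix C.

**Proposition 1.** We have

$$M_2=\widetilde O\widetilde O^\top,\qquad M_3=\sum_i\lambda_i\tilde\mu_i^{\otimes3},\qquad M_y=\tfrac{2}{\alpha_0+2}\,\widetilde O\,\mathrm{diag}(\eta)\,\widetilde O^\top.$$

### 4.2 Parameter recovery algorithm

**Algorithm 1** (from [2]).

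1. Estimate each raw moment by averaging over ordered tuples of distinct word positions within a document, and then over documents. Substitute into Definition 1 to get symmetric $\widehat M_2,\widehat M_3,\widehat M_y$.
2. Let $\widehat W=U\Sigma^{-1/2}$, where $(U,\Sigma)$ holds the top $k$ eigenpairs of $\widehat M_2$.
3. Run the robust power method on $\widehat M_3(\widehat W,\widehat W,\widehat W)$ to get pairs $(\hat\lambda_i,\hat v_i)$.
4. Output

$$\hat\alpha_i=K/\hat\lambda_i^2,\qquad \hat\mu_i=\tfrac{\alpha_0+2}{2}\hat\lambda_i(\widehat W^+)^\top\hat v_i,\qquad \hat\eta_i=\tfrac{\alpha_0+2}{2}\,\hat v_i^\top\widehat W^\top\widehat M_y\widehat W\hat v_i.$$

Step 2 is the truncated-SVD whitening described in Section 6.3 of [2].

### 4.3 Sample complexity analysis

**Theorem 1.** Fix $\varepsilon>0$ and $\delta\in(0,1)$, and put

$$\varepsilon_0=\min(\varepsilon,\lambda_{\min}/k),\qquad p=\log(12/\delta),\qquad R=\|\eta\|_\infty+\sigma\sqrt p.$$

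Run Algorithm 1 with $L\ge Ck\log(2/\delta)$ and $T\ge C\log\log(16\lambda_{\max}/\varepsilon_0)$ on

$$N\ge Cp\,\max\left(\frac1{s^6\varepsilon_0^2},\ \frac{R^2}{s^4\varepsilon^2}\right)$$

documents. With probability at least $1-\delta$, the outputs can be relabeled so that, for every $i$,

$$|\hat\alpha_i-\alpha_i|\le\frac{\alpha_i}{\lambda_i}\varepsilon,\qquad \|\hat\mu_i-\mu_i\|\le(\alpha_0+2)S\varepsilon,\qquad |\hat\eta_i-\eta_i|\le\Big(\frac{\|\eta\|_\infty}{\lambda_i}+\alpha_0+2\Big)\varepsilon.$$

The proof is in Appendix A. The original statement follows by comparing terms.

**Corollary 1** (Theorem 1 of [2]). Let $0<\varepsilon<\lambda_{\min}/5$, $L\ge Ck\log(2/\delta)$ and $T\ge C(\log k+\log\log(\lambda_{\max}/\varepsilon))$. Suppose $N\ge\max(n_2,n_3)$, where

$$\begin{aligned}
n_2&=C_2\frac{(1+\sqrt{\log(15/\delta)})^2}{\varepsilon^2s^4}\max\Big(\big(\|\eta\|-\sigma\Phi^{-1}(\delta/60)\big)^2,\ \alpha_{\max}^2S^2\Big),\\
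n_3&=C_3\frac{(1+\sqrt{\log(9/\delta)})^2}{s^{10}}\max\Big(\frac1{\varepsilon^2},\ \frac{k^2}{\lambda_{\min}^2}\Big).
\end{aligned}$$

With probability at least $1-\delta$, after relabeling, every $i$ satisfies

$$\begin{aligned}
|\hat\alpha_i-\alpha_i|&\le\frac{K(\lambda_{\max}+5\varepsilon)}{\lambda_{\min}^2(\lambda_{\min}-5\varepsilon)^2}\cdot5\varepsilon,\\
\|\hat\mu_i-\mu_i\|&\le\Big(3S\Big(\frac{8\alpha_{\max}}{\lambda_{\min}}+\frac{5(\alpha_0+2)}2\Big)+1\Big)\varepsilon,\\
|\hat\eta_i-\eta_i|&\le\Big(\frac{\|\eta\|}{\lambda_{\min}}+\alpha_0+2\Big)\varepsilon.
\end{aligned}$$

*Proof.* Let $q=-\Phi^{-1}(\delta/60)$. Then $q\ge2$, so $\delta/60=\Phi(-q)\ge e^{-q^2}$. Hence $q\ge\sqrt p$ and $R\le\|\eta\|+\sigma q$. Together with $s\le1$, this shows that $n_2$ and $n_3$ dominate the sample size in Theorem 1. The condition on $T$ suffices because $\varepsilon_0\ge\varepsilon/k$. Finally, $\alpha_i/\lambda_i\le K/\lambda_{\min}^3$, so each bound in Theorem 1 is at most the corresponding bound here. ∎

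**Remark 1.** The additional requirement $N\ge n_1$ of [2] is not needed. The statement in [2] takes $\varepsilon$ small, and we have used its threshold $\lambda_{\min}/5$. Theorem 1 allows every $\varepsilon$.

**Remark 2.** The statement in [2] asks for $L$ at least linear in $k$, and its proof uses $L=\mathrm{poly}(k)\log(1/\delta)$. Our $L$ is linear in $k$. Some dependence on $\delta$ must be understood. Indeed, take $k=2$ and $\lambda_1=\lambda_2$, with $L$ and $T$ fixed. Even with exact moments, there is a positive probability that all starts remain near the fixed direction midway between the two components.

## 5 Joint Parameter Recovery

The joint method of [2] appends the response to each word and assumes that $\sigma$ is known. Put $z_j=(x_j,y)$ and $\nu_i=(\mu_i,\eta_i)$, and let $e_*$ be the last coordinate vector of $\mathbb R^{V+1}$.

**Definition 2.** Let

$$Z_1=\mathbb E z_1,\qquad Z_2=\mathbb E[z_1\otimes z_2]-\sigma^2e_*^{\otimes2},\qquad Z_3=\mathbb E[z_1\otimes z_2\otimes z_3]-\sigma^2\mathrm{sym}(e_*^{\otimes2},Z_1).$$

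Define $N_2,N_3$ by the formulas for $M_2,M_3$, with $Z_r$ in place of $P_r$.

Then $N_2$ and $N_3$ satisfy the first two identities of Proposition 1, with $\nu_i$ in place of $\mu_i$ (Appendix C). The formula printed for $N_3$ in the arXiv version of [2] has different coefficients. It must be corrected as above, since it fails this identity already for $k=1$ and $\sigma=0$.

**Algorithm 2** is Algorithm 1 applied to $\widehat N_2,\widehat N_3$, with the formula for $\hat\eta_i$ omitted. It returns $\hat\alpha_i$ and $\hat\nu_i$. Let $S_*$ and $s_*$ be the extreme singular values of the matrix with columns $c_i\nu_i$.

**Theorem 2.** Take $\varepsilon_0,p,L,T$ as in Theorem 1, and let $B=1+\|\eta\|_\infty+\sigma\sqrt{3p}$. If $N\ge CpB^6s_*^{-6}\varepsilon_0^{-2}$, then with probability at least $1-\delta$, after relabeling, every $i$ satisfies

$$|\hat\alpha_i-\alpha_i|\le\frac{\alpha_i}{\lambda_i}\varepsilon,\qquad \|\hat\nu_i-\nu_i\|\le(\alpha_0+2)S_*\varepsilon.$$

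**Remark 3.** Theorem 2 of [2] gives the error bounds

$$\frac{5K\varepsilon}{\lambda_{\min}^2(\lambda_{\min}-5\varepsilon)^2}\qquad\text{and}\qquad S_*(\alpha_0+2)\Big(\frac72+\frac8{\lambda_{\min}}\Big)\varepsilon.$$

It uses order $p\,\mathcal P^2s_*^{-10}\varepsilon_0^{-2}$ documents, where $\mathcal P$ is an unspecified polynomial in $\|\eta\|$ and a Gaussian quantile. (We read the $\sigma$ inside its logarithms as $\delta$.)

For small $\varepsilon$, namely $\varepsilon<\min(1,\lambda_{\min}/5)$, both bounds follow from our Theorem 2 at accuracy $\varepsilon/m$, where $m=\max(1,\lambda_{\min})$. Since $s_*\le B/m$, the choice $\mathcal P=B^5$ supplies enough documents. If $k\ge2$, then $\mathcal P=B^3$ suffices. Indeed, some unit combination of two columns $c_i\nu_i$ has last coordinate zero, which gives $s_*\le\sqrt2/m$.

## 6 Conclusions and Discussions

The guarantees for spectral sLDA follow from one quadratic recursion and a few direct estimates. Proposition 2 below does not refer to topic models, so it can replace Theorem 5.1 of [5] in other applications that whiten a third-order moment. We do not claim that the exponent in $s^{-6}$ is optimal.

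## Appendix A. Proof of Theorem 1

We treat whitening in A.1, the power method in A.2 and sampling error in A.3, and combine them in A.4.

Write $\Delta_2=\widehat M_2-M_2$, and define $\Delta_3$ and $\Delta_y$ likewise. Given $\tau>0$ and an orthonormal basis $v_1,\dots,v_k$, call a pair $(\hat\lambda_i,\hat v_i)$ with $\|\hat v_i\|=1$ *accurate* if

$$|\hat\lambda_i-\lambda_i|\le3\tau,\qquad \|\hat v_i-v_i\|\le3\tau/\lambda_i.$$

### A.1 Perturbation lemma

**Lemma 1.** Suppose $\tau\le\lambda_{\min}/30$, $\|\Delta_2\|\le\tau s^2/(28\lambda_{\max})$ and $\|\Delta_3\|\le\tau s^3/6$. Then there is an orthonormal basis $v_1,\dots,v_k$ such that

$$\Big\|\widehat M_3(\widehat W,\widehat W,\widehat W)-\sum_i\lambda_iv_i^{\otimes3}\Big\|\le\tau.$$

Moreover, every accurate pair gives

$$|\hat\alpha_i-\alpha_i|\le\frac{9\alpha_i\tau}{\lambda_i},\qquad \|\hat\mu_i-\mu_i\|\le6(\alpha_0+2)S\tau,\qquad |\hat\eta_i-\eta_i|\le\frac{12\|\eta\|_\infty\tau}{\lambda_i}+\frac{(\alpha_0+2)\|\Delta_y\|}{s^2}.$$

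*Proof.* Put $\beta=\tau/(14\lambda_{\max})<1$, so that $\|\Delta_2\|\le\beta s^2/2$. By Weyl's inequality, the $k$-th eigenvalue of $\widehat M_2$ is at least $s^2/2$. Hence $\|\widehat W\|^2\le2/s^2$.

The square matrix $A=\widehat W^\top\widetilde O$ satisfies $AA^\top=I-\widehat W^\top\Delta_2\widehat W$. Its singular values are therefore within $\beta$ of $1$, and its orthogonal polar factor $Q$ satisfies $\|A-Q\|\le\beta$. Take $v_i=Qe_i$.

The tensor $D=\sum_i\lambda_ie_i^{\otimes3}$ has norm $\lambda_{\max}$. By Proposition 1, the difference to be bounded equals

$$D(A^\top,A^\top,A^\top)-D(Q^\top,Q^\top,Q^\top)+\Delta_3(\widehat W,\widehat W,\widehat W).$$

Its norm is at most $\lambda_{\max}((1+\beta)^3-1)+2^{3/2}\|\Delta_3\|/s^3\le\tau/2+\tau/2$.

Now take an accurate pair. The bound on $\hat\alpha_i$ follows from $\hat\alpha_i/\alpha_i=(\lambda_i/\hat\lambda_i)^2$ and $3\tau/\lambda_i\le0.1$. Put $a=A^\top\hat v_i$. Then $\|a\|\le2$ and

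$$\|a-e_i\|\le\beta+3\tau/\lambda_i\le4\tau/\lambda_i.$$

The identity $(\widehat W^+)^\top=U\Sigma^{1/2}=\widehat M_2\widehat W=\widetilde OA^\top+\Delta_2\widehat W$ gives

$$\tfrac2{\alpha_0+2}(\hat\mu_i-\mu_i)=\widetilde O(\hat\lambda_ia-\lambda_ie_i)+\hat\lambda_i\Delta_2\widehat W\hat v_i.$$

Since $\hat\lambda_i\le2\lambda_i$, the first term has norm at most $11S\tau$ and the second at most $2\lambda_i\beta s\le S\tau$. Finally,

$$\hat\eta_i-\eta_i=(a-e_i)^\top\mathrm{diag}(\eta)(a+e_i)+\tfrac{\alpha_0+2}2\,\hat v_i^\top\widehat W^\top\Delta_y\widehat W\hat v_i,$$

which gives the last bound. ∎

### A.2 Accuracy of the tensor power method

**Proposition 2.** Let $F=\sum_j\lambda_jv_j^{\otimes3}+E$, where $v_1,\dots,v_k$ is an orthonormal basis of $\mathbb R^k$, all $\lambda_j>0$, and $E$ is symmetric. Suppose

$$\|E\|\le\tau\le10^{-6}\lambda_{\min}/k,\qquad L\ge200k^{0.97}\log(k/\delta),\qquad T\ge8+\log_2\log(\lambda_{\max}/\tau).$$

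With probability at least $1-\delta$, the robust power method returns one accurate pair for each index.

We argue by induction on the rounds. Suppose accurate pairs have been found for the indices in $J\subsetneq[k]$. Set $\ell_j=0$ for $j\in J$ and $\ell_j=\lambda_j$ otherwise, and let $\Lambda=\max_j\ell_j$. The current tensor is

$$F_J=\sum_j\ell_jv_j^{\otimes3}+E_J,\qquad E_J=E+\sum_{j\in J}\big(\lambda_jv_j^{\otimes3}-\hat\lambda_j\hat v_j^{\otimes3}\big).$$

In this subsection, coordinates are taken in the basis $(v_j)$.

**Lemma 2** (deflation). For every vector $u$,

$$\|E_J(I,u,u)\|\le\tau\Big(2\|u\|^2+93\sum_{j\in J}u_j^2\Big).$$

*Proof.* By homogeneity, assume $\|u\|=1$. For $j\in J$, put $\hat u_j=\langle u,\hat v_j\rangle$ and $b_j=|u_j|+3\tau/\lambda_j$, so that $|u_j|,|\hat u_j|\le b_j$. Let $b^2=\sum_{j\in J}b_j^2$. We have

$$(E_J-E)(I,u,u)=\sum_{j\in J}(\lambda_ju_j^2-\hat\lambda_j\hat u_j^2)v_j+\sum_{j\in J}\hat\lambda_j\hat u_j^2(v_j-\hat v_j).$$

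In the first sum, the $j$-th coefficient has absolute value at most $\lambda_j|u_j^2-\hat u_j^2|+3\tau\hat u_j^2\le9\tau b_j$. By orthogonality, that sum has norm at most $9\tau b$. The second sum has norm at most $6\tau b^2$. Now

$$9b+6b^2\le\tfrac12+\tfrac{93}2b^2,\qquad b^2\le2\sum_{j\in J}u_j^2+\frac{18k\tau^2}{\lambda_{\min}^2}.$$

So the total is at most $\tau(1+93\sum_{j\in J}u_j^2)$. Adding $\|E(I,u,u)\|\le\tau$ proves the claim. ∎

We now introduce the norm. Fix $i$ with $\ell_i\ge\frac45\Lambda$. For $w\perp v_i$, define

$$w^{\circ2}=\sum_j\frac{\ell_j}{\ell_i}w_j^2v_j,\qquad \|w\|_*=\max\left(\max_j\frac{\ell_j|w_j|}{\ell_i},\ \frac{\|w\|}{2\sqrt k}\right).$$

Each coordinate of $w^{\circ2}$ is at most $\|w\|_*|w_j|$ in absolute value. Together with $\ell_j/\ell_i\le\frac54$, this gives

$$\|w^{\circ2}\|_*\le\|w\|_*^2,\qquad \|w\|_*\le\tfrac54\|w\|,\qquad \|w^{\circ2}\|\le\tfrac54\|w\|^2.\tag{2}$$

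Call a vector *$i$-good* if $\ell_i\ge\frac45\Lambda$ and the vector is a nonzero multiple of some $v_i+w$ with $w\perp v_i$ and $\|w\|_*\le0.9$.

**Lemma 3** (convergence). If $T$ updates for $F_J$ take an $i$-good vector to $\hat v$, then $(F_J(\hat v,\hat v,\hat v),\hat v)$ is an accurate pair for the index $i$.

*Proof.* Put $\rho=\tau/\lambda_i\le10^{-6}/k$ and $\phi=\|w\|_*\le0.9$. By Lemma 2,

$$F_J(I,v_i+w,v_i+w)=\lambda_i(v_i+w^{\circ2}+r),\qquad \|r\|\le\rho(2+95\|w\|^2).\tag{3}$$

Since $\|w\|^2\le4k\phi^2$, we have $\|r\|\le2\rho+0.0004\phi^2\le0.001$. The next iterate is therefore a positive multiple of $v_i+w'$, where

$$w'=\frac{w^{\circ2}+r-r_iv_i}{1+r_i}.$$

By (2),

$$\|w'\|_*\le\frac{\phi^2+\frac54\|r\|}{0.999}\le1.01\phi^2+3\rho\le\max(1.1\phi^2,\,40\rho).$$

For the last step, consider whether or not $3\rho\le0.09\phi^2$. By induction, all iterates are $i$-good, and the value $\phi_t$ after $t$ updates satisfies

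$$1.1\,\phi_t\le\max\big(0.99^{2^t},\,44\rho\big).$$

The condition on $T$ gives $0.99^{2^{T-1}}\le\tau/\lambda_{\max}\le\rho$. Just before the last update we thus have $\phi\le40\rho$, and so $\|w\|^2\le6400k\rho^2\le\rho/100$. Measuring the last update in the Euclidean norm,

$$\|w'\|\le\frac{\frac54\|w\|^2+\rho(2+95\|w\|^2)}{0.999}\le3\rho.$$

Since $\hat v=(v_i+w')/\sqrt{1+\|w'\|^2}$, it follows that $\|\hat v-v_i\|\le\|w'\|\le3\rho$. Applying (3) at $w'$, with remainder $r'$, gives

$$\frac{F_J(\hat v,\hat v,\hat v)}{\lambda_i}=\frac{1+\langle w',(w')^{\circ2}\rangle+\langle v_i+w',r'\rangle}{(1+\|w'\|^2)^{3/2}}.$$

This differs from $1$ by at most $\frac32\|w'\|^2+\frac54\|w'\|^3+\|r'\|\le3\rho$. ∎

**Lemma 4** (random start). With probability at least $k^{-0.97}/200$, a uniform unit vector is $i$-good for some $i$ with $\ell_i\ge\frac56\Lambda$.

*Proof.* Goodness is invariant under scaling, so we may use a standard Gaussian vector $g$. Number the coordinates so that $\ell_1=\Lambda$, and put $\theta=\sqrt{2\log(2k)}$. Let

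$$\mathcal A=\big\{\tfrac56\theta\le|g_1|\le\tfrac67\theta,\ \ |g_j|\le\theta\text{ for all }j>1\big\}.$$

We have $\Pr(|g_j|>\theta)\le e^{-\theta^2/2}=1/(2k)$. Independence and a lower bound on the density of $g_1$ give

$$\Pr(\mathcal A)\ge\frac12\cdot\frac{2\theta}{42\sqrt{2\pi}}(2k)^{-36/49}\ge\frac{(2k)^{-36/49}}{100}.$$

Up to a null set, split $\mathcal A$ into the sets $\mathcal A_i$ on which $\ell_j|g_j|$ has its unique maximum at $j=i$. On $\mathcal A_i$ we have $\ell_i|g_i|\ge\frac56\Lambda\theta$. Hence $\ell_i\ge\frac56\Lambda$ and $|g_i|\ge\frac56\theta$.

Let $\mathcal B_i$ be the image of $\mathcal A_i$ under multiplication of the $i$-th coordinate by $10/9$. The image of $g$ is a multiple of $v_i+w$, where $w_j=0.9g_j/g_i$ for $j\ne i$. Thus $\ell_j|w_j|/\ell_i\le0.9$ and $\|w\|\le1.08\sqrt k$, so every point of $\mathcal B_i$ is $i$-good.

The sets $\mathcal B_i$ are disjoint, because stretching preserves the maximizing index. Stretching also increases volume, and it multiplies the Gaussian density by $\exp(-\frac{19}{81}g_i^2/2)\ge(2k)^{-19/81}$. Therefore

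$$\Pr\Big(\bigcup_i\mathcal B_i\Big)\ge(2k)^{-19/81}\Pr(\mathcal A)\ge\frac{k^{-0.97}}{200},$$

since $\frac{36}{49}+\frac{19}{81}<0.97$. ∎

*Proof of Proposition 2.* Condition on the earlier rounds. Except with probability $\exp(-Lk^{-0.97}/200)\le\delta/k$, one of the starts is as in Lemma 4. By Lemma 3, the selected unit vector $u$ then has $F_J(u,u,u)\ge\frac56\Lambda-3\tau$. Lemma 2 gives $|E_J(u,u,u)|\le95\tau$, so

$$\sum_j(\ell_ju_j)\,u_j^2\ge\tfrac56\Lambda-98\tau\ge\tfrac45\Lambda.$$

The left side is a weighted average, so $\ell_mu_m\ge\frac45\Lambda$ for some $m$. It follows that $\ell_m\ge\frac45\Lambda$, $u_m\ge\frac45$ and $\|u-u_mv_m\|\le\frac35$. For $w=u/u_m-v_m$, we get $\|w\|\le\frac34$ and

$$\frac{\ell_j|w_j|}{\ell_m}\le\frac{\frac35\Lambda}{\ell_mu_m}\le\frac34.$$

So $u$ is $m$-good, and $m\notin J$ because $\ell_m>0$. By Lemma 3, this round returns an accurate pair for $m$. A union bound over the $k$ rounds finishes the proof. ∎

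### A.3 Tail inequalities

The next lemma is the standard Marcinkiewicz–Zygmund argument. It requires no truncation of the response.

**Lemma 5.** Let $X_1,\dots,X_N$ be independent random vectors in a Euclidean space. Suppose $(\mathbb E\|X_n\|^p)^{1/p}\le H$ for all $n$, where $p\ge2$. With probability at least $1-e^{-p}$,

$$\Big\|\frac1N\sum_n(X_n-\mathbb EX_n)\Big\|\le2eH\sqrt{p/N}.$$

*Proof.* Let $\xi_n$ be independent random signs. Khintchine's inequality states that $\|\sum_n\xi_na_n\|_{L^p}\le(p\sum_na_n^2)^{1/2}$ for real $a_n$. Apply it to each coordinate, conditionally on the $X_n$, and use the triangle inequality in $L^{p/2}$. This gives

$$\mathbb E_\xi\Big\|\sum_n\xi_nX_n\Big\|^p\le\Big(p\sum_n\|X_n\|^2\Big)^{p/2}.$$

By the same triangle inequality, the right side has expectation at most $(pNH^2)^{p/2}$. Symmetrization now bounds the $L^p$ norm of $\|\sum_n(X_n-\mathbb EX_n)\|$ by $2H\sqrt{pN}$. Markov's inequality completes the proof. ∎

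**Corollary 2.** With probability at least $1-\delta/2$,

$$\|\Delta_2\|,\ \|\Delta_3\|\le C'\sqrt{p/N},\qquad \|\Delta_y\|\le C'R\sqrt{p/N}.$$

*Proof.* Definition 1 uses six raw moments. A document's contribution to each of the three word moments has Frobenius norm at most $1$. Its contribution to each of the three response moments has norm at most $|y|$, and $\|y\|_{L^p}\le R$. Apply Lemma 5 six times, at total failure probability $6e^{-p}=\delta/2$.

Each of $M_2,M_3,M_y$ is a sum of boundedly many products of at most three raw moments, with coefficients in $[-2,2]$. Expand the error of each product using

$$\widehat Y\otimes\widehat X-Y\otimes X=(\widehat Y-Y)\otimes\widehat X+Y\otimes(\widehat X-X).$$

In $M_y$, take $Y$ to be the single factor containing the response, so that $\|Y\|_F\le R$. All word factors, true or empirical, have norm at most $1$. The bounds follow. ∎

### A.4 Completing the proof

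*Proof of Theorem 1.* Put $\tau=10^{-6}\varepsilon_0$. By Corollary 2 and the assumption on $N$, with probability at least $1-\delta/2$,

$$\|\Delta_2\|,\ \|\Delta_3\|\le\tau s^3/28,\qquad \|\Delta_y\|\le\varepsilon s^2.$$

By (1), the hypotheses of Lemma 1 hold. The whitened tensor is therefore within $\tau$ of $\sum_i\lambda_iv_i^{\otimes3}$.

Condition on such a sample. For $C$ large, $L$ and $T$ satisfy Proposition 2 with $\delta/2$ in place of $\delta$. Except with probability $\delta/2$, all $k$ pairs are then accurate. The three bounds of Lemma 1 give those of the theorem. ∎

## Appendix B. Proof of Theorem 2

We have $\|z_j\|\le1+|y|$ and $\|1+|y|\|_{L^{3p}}\le B$. By Lemma 5, with probability at least $1-\delta/2$, the raw moment of each order $r\le3$ is estimated to within $2eB^r\sqrt{p/N}$.

The bound $s_*\le c_i\|\nu_i\|$ gives $s_*\le B\min(1,1/\lambda_{\max})$. Hence $s_*^3\varepsilon_0\le B^3$ and $N\ge Cp$. The true and empirical raw moments of order $r$ therefore have norm at most $2B^r$. Since $\sigma\le B$, expanding products as in Corollary 2 gives

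$$\|\widehat N_2-N_2\|\le C'B^2\sqrt{p/N}\le\frac{\tau s_*^3}{28B}\le\frac{\tau s_*^2}{28\lambda_{\max}},\qquad \|\widehat N_3-N_3\|\le C'B^3\sqrt{p/N}\le\frac{\tau s_*^3}{6},$$

where $\tau=10^{-6}\varepsilon_0$.

The proof of Lemma 1 does not use the fact that the $\mu_i$ are probability vectors. Its conclusions on the whitened tensor, on $\hat\alpha_i$ and on $\hat\mu_i$ thus apply with $\nu_i$ in place of $\mu_i$. Proposition 2 finishes the proof as in A.4. ∎

## Appendix C. Moments of Observable Variables

Let $O^*$ have columns $\nu_i$. Conditional independence of the words gives $P_r=\mathbb E(Oh)^{\otimes r}$. Write $z_j=(x_j,\eta^\top h)+\zeta e_*$. Since $\mathbb E\zeta=\mathbb E\zeta^3=0$, the terms subtracted in Definition 2 are exactly the contributions of $\zeta$. Hence $Z_r=\mathbb E(O^*h)^{\otimes r}$.

The formulas defining $M_2$ and $M_3$ commute with linear maps, so it suffices to evaluate them on the moments of $h$. These are

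$$\mathbb Eh=\frac\alpha{\alpha_0},\qquad \mathbb Eh^{\otimes2}=\frac{\alpha^{\otimes2}+\mathrm{diag}(\alpha)}{\alpha_0(\alpha_0+1)},\qquad \mathbb Eh^{\otimes3}=\frac{\alpha^{\otimes3}+\mathrm{sym}(\mathrm{diag}(\alpha),\alpha)+2\sum_i\alpha_ie_i^{\otimes3}}{\alpha_0(\alpha_0+1)(\alpha_0+2)}.$$

On substitution, the terms $\alpha^{\otimes2}$, $\alpha^{\otimes3}$ and $\mathrm{sym}(\mathrm{diag}(\alpha),\alpha)$ cancel. What remains is

$$\sum_ic_i^2e_i^{\otimes2}\qquad\text{and}\qquad \tfrac2{\alpha_0+2}\sum_ic_i^2e_i^{\otimes3}=\sum_i\lambda_i(c_ie_i)^{\otimes3}.$$

Applying $O$ or $O^*$ gives the identities for $M_2,M_3,N_2,N_3$. Finally, $M_y$ is the slice of $N_3$ with two word indices and one response index. It therefore equals $\frac2{\alpha_0+2}\sum_i\eta_i\tilde\mu_i^{\otimes2}$. ∎
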